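# A Local–Global Principle for the Determinants of Upper Hessenberg Bohemian Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite set $P$ of at least two integers and an integer $s\ne0$. We study which integers are determinants of $n\times n$ upper Hessenberg matrices with subdiagonal $s$ and upper triangular entries in $P$. Let $M_n$ be the maximum absolute determinant. If $s=\pm1$ and $0\in P$, every integer between the extreme determinants that satisfies an explicit necessary congruence is a determinant, except possibly within $O(\sqrt{M_n})$ of the extremes. This margin cannot be improved in general. If $s=\pm1$ and $0\notin P$, the same holds for integers of modulus at least $\varepsilon M_n$. For arbitrary $s$ we prove a version with margins $\varepsilon M_n$ inside suitable residue classes modulo a power of $s$. We deduce that the number of distinct determinants is $(\gamma+o(1))\lambda^n$, where $\lambda$ is the explicit growth rate of $M_n$, and $\gamma>0$ exactly when $s$ is coprime to the largest modulus in $P$. For algebraic $P$ and $s$, the number of distinct determinants has the same exponential growth rate as the maximum relative Weil height of $\det A/s^n$.

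**Key words.** Upper Hessenberg, Bohemian matrix, determinant spectrum, subset sums.

**AMS subject classifications.** 11C20, 15A15, 15B36, 11B13.

## 1. Introduction

A family of matrices is Bohemian if its entries are confined to a fixed finite set, the population [4]. Two basic questions about such a family are how large the determinant can be and which values it takes. For unstructured $(0,1)$ matrices the first is Hadamard's problem, and the second is the determinant spectrum problem. Metropolis [12] and Craigen [6] showed that this spectrum fails to be an interval in order $7$. Shah [13] showed that it contains all integers up to a constant times $2^n/n$; see [9] for a discussion of more recent work of Shitov.

For upper Hessenberg matrices, the maximum was found by Ching [5] for the population $\{0,1\}$ and by Fasi and Negri Porzio [8] for $\{0,1,2\}$. Keating and Keleş [10] treated $\{0,1,\dots,t\}$ and introduced an arbitrary constant subdiagonal. The closest earlier work on the spectrum is [8], which lists all determinants of several particular families with unit subdiagonal and thereby settles conjectures of Corless and Thornton. We know of no such description for a general population or a general subdiagonal.

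The maximum depends only on the extreme elements of the population, whereas the spectrum depends on its arithmetic. For a sparse population such as $\{0,1,100\}$, or a large subdiagonal, varying one row or column gives exponentially fewer values than the maximum leaves room for. We show that the determinants nevertheless fill the available range, up to congruence conditions and small margins. The proof combines a quadratic Lyapunov function with an analysis of subset sums of cofactors. The second part is in the spirit of the completeness theorems of Birch [3] and of Bergelson and Simmons [2], and we borrow from that subject the idea of dividing the summands into families with separate tasks.

## 2. Results

Throughout, $P$ is a finite set with at least two elements and $s\neq0$. As in [10], $\mathcal G_s^{n\times n}(P)$ is the set of $n\times n$ upper Hessenberg matrices with all subdiagonal entries equal to $s$ and all entries on or above the diagonal in $P$. Put
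$$D_n=\{\det A: A\in\mathcal G_s^{n\times n}(P)\},\qquad M_n=\max_{x\in D_n}|x|.$$
Our starting point is the following theorem of Keating and Keleş.

**Theorem 2.1** ([10]). *If $P=\{0,1,\dots,t\}$ and $0<s\le t$, then $M_1=t$, $M_2=t^2$ and $M_n=tM_{n-1}+s^2M_{n-2}$ for $n\ge3$.*

We ask what lies below the maximum.

**Problem 2.2.** *For arbitrary $P$ and $s$, which numbers belong to $D_n$, and how many are there?*

We consider three cases: integer data with arbitrary $s$, integer data with $s=\pm1$, and algebraic data.

In the first two cases we may replace $A$ by $-A$, and so we assume that
$$t:=\max P\ge|\min P|.$$
If $s<0$, let $\lambda=t-s$. If $s>0$, let $\lambda$ be the larger root of
$$\chi(x)=x^2-tx-s(s-\min P).$$
We shall see that $M_n\asymp\lambda^n$.

Let $g$ be the largest divisor of $\gcd(P-P)$ that is coprime to $s$. An integer is *admissible* in order $n$ if it is congruent modulo $g^2$ to an element of $D_n$. Lemma 3.3 describes the admissible classes and shows that their proportion $\delta$ is independent of $n$ for large $n$. If $g=1$, every integer is admissible. If $0\in P$, the admissible integers are $(-s)^{n-1}P+g^2\mathbb Z$.

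**Theorem 2.3.** *Let $P\subset\mathbb Z$ and $s\in\mathbb Z$. For every $\varepsilon>0$ there is a $k\geq1$ such that the following holds for all large $n$. Suppose that $x_0\in D_n$ and $\gcd(x_0,s^n)\le1/\varepsilon$. Then $D_n$ contains every admissible $x\equiv x_0\pmod{s^k}$ that has the sign of $x_0$ and satisfies*
$$\varepsilon M_n\le|x|\le|x_0|-\varepsilon M_n .$$

**Theorem 2.4.** *Let $P\subset\mathbb Z$ and $s\in\mathbb Z$. The limit $\gamma=\lim_{n\to\infty}\#D_n/\lambda^n$ exists, and $\gamma>0$ if and only if $\gcd(s,t)=1$.*

**Theorem 2.5.** *Let $P\subset\mathbb Z$ and $s=\pm1$.*

*(a) For every $\varepsilon>0$ there is a $C$ such that, for all $n$, the set $D_n$ contains every admissible $x$ with $|x|\ge\varepsilon M_n$ and*
$$\min D_n+C\sqrt{M_n}\le x\le\max D_n-C\sqrt{M_n}.$$
*Consequently $\#D_n=\delta(\max D_n-\min D_n)+o(M_n)$.*

*(b) If $0\in P$, the condition $|x|\ge\varepsilon M_n$ can be omitted, and the error term is $O(\sqrt{M_n})$.*

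For a number field $\mathbb K$, let $H(\xi)=\prod_v\max(1,\|\xi\|_v)$ be the Weil height relative to $\mathbb K$. Here $v$ runs over the places of $\mathbb K$, and $\|\xi\|_v$ is the factor by which $\xi$ scales Haar measure on $\mathbb K_v$.

**Theorem 2.6.** *Let $s$ and the elements of $P$ be algebraic numbers. Put $\mathbb K=\mathbb Q(P/s)$ and $H_n=\max_{x\in D_n}H(x/s^n)$. Then the following limits exist and are equal:*
$$\lim_{n\to\infty}\frac1n\log\#D_n=\lim_{n\to\infty}\frac1n\log H_n .$$

**Remark 2.7.** For $P=\{0,1,\dots,t\}$ or $P=\{0,t\}$, and every $s>0$ coprime to $t$, Theorem 2.4 gives
$$\#D_n\sim\gamma\Big(\frac{t+\sqrt{t^2+4s^2}}2\Big)^n$$
with no restriction on the ratio $s/t$. For $s=1$ and a population of Gaussian or Eisenstein integers, not all real, Theorem 2.6 gives $\#D_n=M_n^2e^{o(n)}$.

The proofs use the following description of the determinant.

**Definition 2.8.** Attach to $A=(a_{ij})$ the vertices $0,\dots,n$. For $i<j$, the edge $i\to j$ has *length* $j-i$ and *weight*
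$$w_{ij}=-a_{i+1,j}/s\in W:=-P/s.$$
The weight of a path is the product of its edge weights. Let $y_i$ be the total weight of the paths from $0$ to $i$, and $z_j$ that of the paths from $n-j$ to $n$. Thus $y_0=z_0=1$. Put $f(A)=y_n$.

Expanding each leading principal minor along its last column gives
$$y_j=\sum_{i<j}w_{ij}y_i,\qquad \det A=(-s)^nf(A).\tag{2.1}$$
Reversing the vertices interchanges $y$ and $z$, so bounds for one apply to the other.

We call the edge $i\to n-j$ the *cell* $(i,j)$, and $i+j$ its *level*. An edge of length $l$ has level $n-l$. The function $f$ is affine in the weight of the cell $(i,j)$, with slope $y_iz_j$. For $1\le c\le n$, every path from $0$ to $n$ leaves $[0,c)$ exactly once, so
$$f(A)=\sum_{i<c}\ \sum_{j\le n-c}y_i\,w_{i,n-j}\,z_j.\tag{2.2}$$
The cells in this sum *cross* the cut $c$. The $y_i$ and $z_j$ in (2.2) do not involve their weights, so changes to crossing cells have additive effects.

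**Notation 2.9.** Constants, including those implied by $O$, $\ll$ and $\asymp$, may depend on $P$ and $s$, but never on $n$ or $A$. Families of numbers may have repeated terms, and $0$ counts as a subset sum.

## 3. Case I

Here $P\subset\mathbb Z$ and $s\in\mathbb Z$. We prove Theorem 2.3 and then Theorem 2.4.

We first need the order of magnitude of $M_n$, together with information about the matrices that come within a constant factor of it. Optimal bounds for the recurrence (2.1), with coefficients in an interval containing $0$, go back to Berenhaut and Lund [1].

Let $u-r<u+r$ be the extreme elements of $W$, and put
$$\nu=-\lambda/s,\qquad\mu=|\nu|,\qquad\sigma=\nu/\mu.$$
If $s>0$ then $\chi(s)<0$, so $\mu>1$ for either sign of $s$. Our normalisation gives $\sigma u\ge0$, and the definition of $\lambda$ gives
$$\frac u{\nu-1}+\frac r{\mu-1}=1.$$
Hence $\theta=r/(\mu-1)$ lies in $(0,1]$, and equals $1$ only if $u=0$. Define
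$$\Sigma_j=\sum_{i\le j}|y_i|,\qquad\Delta_j=\sum_{i\le j}y_i,\qquad\tau_j=\frac1{r\Sigma_{j-1}}\sum_{i<j}(w_{ij}-u)y_i\in[-1,1].$$
With $X_j=(\mu-1)\Sigma_{j-1}$ and $Y_j=(\nu-1)\Delta_{j-1}$, the recurrence becomes the convex combination
$$y_j=\theta\tau_jX_j+(1-\theta)Y_j.\tag{3.1}$$
Call $j\geq1$ *$\eta$-tight* if $|\tau_j|\ge1-\eta$ and $|y_j-\tau_jX_j|\le\eta X_j$, and also $|y_j-Y_j|\le\eta X_j$ when $u\ne0$.

Let $T_n$ be the matrix with weights $u+r\sigma^{j-i}$. Its diagonal entries equal $t$. When $s>0$ and $\min P=0$, it is the matrix $U_n$ of [10].

**Lemma 3.1.** *(a) Every $A$ satisfies $\Sigma_j\ll\mu^j$. For large $n$ we have $\det T_n\asymp M_n\asymp\lambda^n$.*

*(b) If $\Sigma_m\ge\varepsilon\mu^m$, then $\Sigma_j\gg\varepsilon\mu^j$ for all $j\le m$, and all but $O_{\varepsilon,\eta}(1)$ of the indices $j\le m$ are $\eta$-tight.*

*Proof.* Put
$$V_j=\theta\frac{\mu-1}\mu\Sigma_j^2+(1-\theta)\frac{\nu-1}\nu\Delta_j^2\asymp\Sigma_j^2.$$
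For $Z'=(\kappa-1)Z$ we have the identity
$$\frac{\kappa-1}{\kappa}\big(\kappa^2Z^2-(Z+y)^2\big)=Z'^2-y^2+\frac1\kappa(y-Z')^2.$$
Apply it with $(\kappa,Z,y)=(\mu,\Sigma_{j-1},|y_j|)$ and with $(\nu,\Delta_{j-1},y_j)$. By (3.1),
$$\theta\tau_j^2X_j^2+(1-\theta)Y_j^2-y_j^2=\theta(y_j-\tau_jX_j)^2+(1-\theta)(y_j-Y_j)^2.$$
Together these give
$$\begin{aligned}\mu^2V_{j-1}-V_j={}&\theta(1-\tau_j^2)X_j^2+\theta(y_j-\tau_jX_j)^2\\&+\frac\theta\mu(|y_j|-X_j)^2+(1-\theta)\Big(1+\frac1\nu\Big)(y_j-Y_j)^2.\end{aligned}$$
All four terms are nonnegative, so $\mu^{-2j}V_j$ is nonincreasing. This proves both bounds on $\Sigma_j$. In (b), each index $j\le m$ that is not $\eta$-tight lowers $\mu^{-2j}V_j$ by a positive amount depending only on $\varepsilon$ and $\eta$, so there are boundedly many such indices.

It remains to bound $\det T_n$ from below. If $s<0$, then $\det T_n=t\lambda^{n-1}$. If $s>0$, then (2.1) gives
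$$1+\sum_{n\ge1}\det T_n\,x^n=\frac{1-s^2x^2}{(1-\lambda x)(1-\lambda'x)},$$
where $\lambda'=t-\lambda$ is the smaller root of $\chi$. The roots are distinct and have positive sum, so $|\lambda'|<\lambda$. Since $\lambda>s$, the ratio $\det T_n/\lambda^n$ has a positive limit. ∎

The next lemma shows that long edges alone can destroy maximal growth.

**Lemma 3.2.** *Let $\varepsilon>0$ and $k\ge1$, and let $m\le n$ be large in terms of $\varepsilon$ and $k$. Every $A$ can be made to satisfy $\Sigma_m<\varepsilon\mu^m$ by changing only weights $w_{ij}$ with $j\le m$ and $j-i\ge k$.*

*Proof.* We may enlarge $k$. By Lemma 3.1 we can therefore assume that $\Sigma_m\ge\varepsilon\mu^m$ implies
$$\kappa\le\Sigma_{j-k}/\Sigma_{j-1}\le\tfrac12\qquad(k\le j\le m)$$
for some $\kappa=\kappa(\varepsilon,k)>0$.

For $j=k,\dots,m$ in turn, choose $w_{ij}\in\{u\pm r\}$ for $i\le j-k$ so that $\sum_{i\le j-k}(w_{ij}-u)y_i=\pm r\Sigma_{j-k}$, with sign opposite to that of the sum over $j-k<i<j$. Then
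$$|\tau_j|\Sigma_{j-1}\le\max(\Sigma_{j-k},\ \Sigma_{j-1}-\Sigma_{j-k}).$$
If the resulting matrix had $\Sigma_m\ge\varepsilon\mu^m$, then $|\tau_j|\le1-\kappa$ for all these $j$. For large $m$ this contradicts Lemma 3.1(b). ∎

We turn to congruences. From now on $c=\lfloor n/2\rfloor$, and crossing refers to this cut. Let $\Gamma=\mathbb Z[1/s]$. Call $\xi\in\Gamma$ an *admissible value* if it is congruent to some $f(A)$ modulo $g^2\Gamma$. An integer $x$ is admissible exactly when $x/(-s)^n$ is an admissible value.

**Lemma 3.3.** *There is an $n_0$ with the following properties.*

*(a) The number of admissible classes is constant for $n\ge2n_0$.*

*(b) Let $d$ be a positive multiple of $g^2$ coprime to $s$, let $n$ be large in terms of $d$, and let $\xi$ be an admissible value. Every $A$ can be made to satisfy $f\equiv\xi\pmod{d\Gamma}$ by changing only the cells $(i,j)$ with $i,j<n_0$ and the weights $w_{0i},w_{in}$ with $c-d^3\le i<c$.*

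*Proof.* Fix $w_*\in W$, and put $\bar y_0=1$ and $\bar y_i=w_*(1+w_*)^{i-1}$ for $i\geq1$. All weights are congruent to $w_*$ modulo $g\Gamma$. Expanding $f$ about the constant weighting gives
$$f(A)\equiv\bar y_n+\sum_{i+j<n}(w_{i,n-j}-w_*)\bar y_i\bar y_j\pmod{g^2\Gamma}.$$
If $0\in P$, the choice $w_*=0$ gives the description of the admissible integers in Section 2.

In general, the sets $E_{ij}=(W-w_*)\bar y_i\bar y_j\subset\Gamma/g^2\Gamma$ contain $0$, and only finitely many different sets occur. Choose $n_0$ so that each set occurring outside the square $[0,n_0)^2$ occurs at least $g^2$ times inside it. The sum of $g^2$ copies of such a set is the subgroup it generates. Hence $E=\sum_{i,j<n_0}E_{ij}$ is invariant under translation by the elements of every $E_{ij}$ outside the square.

For $n\ge2n_0$, the admissible values therefore form the classes $\bar y_n+E$. Each class can be reached by changing the square alone, whatever the other weights are. This proves (a).

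For (b), assign to each prime $p\mid d$ its own $d^2$ indices in $[c-d^3,c)$. Choose $w_p,w_p'\in W$ with $\operatorname{ord}_p(w_p-w_p')=\operatorname{ord}_pg$. Go through all the assigned indices in increasing order. If $i$ belongs to $p$, set $w_{in}=w_p$ and choose $w_{0i}\in\{w_p,w_p'\}$ so that $\operatorname{ord}_py_i\le\operatorname{ord}_pg$. This is possible because the two resulting values of $y_i$ differ by $w_p-w_p'$. Later choices do not affect $y_i$. Next use the square to arrange that $f\equiv\xi\pmod{g^2\Gamma}$.

Changing $w_{in}$ to $w_p'$ now adds to $f$ a number of $p$-adic order at most $\operatorname{ord}_pg^2$, and these changes are additive by (2.2). For each $p$, some $d$ of these $d^2$ numbers are congruent modulo $d\Gamma$, so their subset sums form a subgroup of $\Gamma/d\Gamma\cong\mathbb Z/d\mathbb Z$. The sum of these subgroups contains $g^2\Gamma/d\Gamma$, which proves (b). ∎

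To reach an exact value we must control real size and denominators together. Let $S$ consist of $\infty$ and the primes dividing $s$, with the usual absolute values $|\cdot|_v$. Put $\mu_\infty=\mu$ and $\mu_p=|s|_p^{-1}$. Since $y_i,z_i\in s^{-i}\mathbb Z$, we have $|y_i|_v,|z_i|_v\ll\mu_v^i$ for all $v\in S$. Thus, if $A$ and $A'$ differ in one cell of level $L$,
$$f(A')-f(A)\in s^{-L-1}\mathbb Z,\qquad|f(A')-f(A)|_v\ll\mu_v^L\quad(v\in S).\tag{3.2}$$
Call $A$ *$\varepsilon$-large* if $|f(A)|_v\ge\varepsilon\mu_v^n$ for all $v\in S$.

To *switch* a crossing cell is to give it the weight $u+r$, or the weight $u-r$ if it already has weight $u+r$. The resulting decrease in $f$ is the *drop* of the cell. The cell is *saturated* if no change of its weight increases $f$. Its drop is then $2r|y_iz_j|$.

For an integer $\ell\geq1$, put $q=|s|^\ell$, $\rho_v=\mu_v^\ell$, $\rho=\rho_\infty$ and
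$$\mathcal B_k=\{x\in\Gamma:|x|_v\le\rho_v^k\text{ for all }v\in S\}=q^{-k}\mathbb Z\cap[-\rho^k,\rho^k]\qquad(k\geq0).$$
These finite sets increase to $\Gamma$. A number $x$ has *type* $(k,v)$ if $x\in\mathcal B_{k+2}$ and $|x|_v\ge\rho_v^k$. Let $I_\alpha=[\alpha\ell,(\alpha+1)\ell)$. The *tile* $(\alpha,\beta)$ is the set of cells $I_\alpha\times I_\beta$, and its *rank* is $\alpha+\beta+1$.

**Lemma 3.4.** *Let $\ell$ be large in terms of $\varepsilon$, let $A$ be $\varepsilon$-large and let $v\in S$. Every $I_\alpha\subset[0,n)$ contains indices $i,j$ such that $y_i$ and $z_j$ have type $(\alpha,v)$. Every tile of rank $k$ consisting of crossing cells contains a cell whose drop has type $(k,v)$.*

*Proof.* Formula (2.2) at a cut $c'$ gives $\sum_{i<c'}|y_i|_v\gg\varepsilon\mu_v^{c'}$. The terms with $i<c'-\ell_0$ contribute $O(\mu_v^{c'-\ell_0})$. So there is an $\ell_0=\ell_0(\varepsilon)$ such that one of the last $\ell_0$ terms is $\gg_\varepsilon\mu_v^{c'}$. For $\ell\ge\ell_0$ it follows that
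$$\max_{i\in I_\alpha}|y_i|_v\asymp_\varepsilon\rho_v^{\alpha+1},$$
with constants independent of $\ell$. The same holds for $z$.

The drop of $(i,j)$ is $y_iz_j$ times a nonzero element of the finite set $W-W$. Hence the largest $|\cdot|_v$ of a drop in a tile of rank $k$ is $\asymp_\varepsilon\rho_v^{k+1}$. For large $\ell$, the constants are absorbed by one factor $\rho_v$, for every $v\in S$. ∎

Until the end of Proposition 3.7 we fix $\varepsilon$ and such an $\ell$, with $\ell\ge n_0$ and $\rho\ge2$. Constants may depend on both. For $d\ge1$ put
$$K_d=2|S|dq^3\rho^2,\qquad\mathcal R_k(d)=dq^{-k}\mathbb Z\cap[K_d\rho^k,K_d\rho^{k+3}].$$

**Lemma 3.5.** *For every $d\geq1$ there is an $N_d$ such that the following holds for all $k\ge1$. Let a family consist of $N_d$ terms of type $(k,p)$ for each prime $p\in S$, together with $N_d$ positive terms of type $(k-3,\infty)$. Then every $x\in\mathcal R_k(d)$ is a subset sum of the family plus an element of $\mathcal R_{k-1}(d)$.*

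*Proof.* The group $G=q^{-k-2}\mathbb Z/dq^{1-k}\mathbb Z$ is cyclic of order $dq^3$. In $G$, the order of a term of type $(k,p)$ is divisible by $\rho_p$, which is the $p$-part of $q$. If $N_d\ge|G|^2$, then some $|G|$ of the terms of this type are equal in $G$, and their subset sums form a subgroup.

The sum of these subgroups has order divisible by $q$. It therefore contains the unique subgroup $dq^{-k}\mathbb Z/dq^{1-k}\mathbb Z$ of order $q$. So we can subtract from $x$ a subset sum of modulus at most $|S|dq^3\rho^{k+2}=K_d\rho^k/2$ and obtain a remainder in
$$dq^{1-k}\mathbb Z\cap[K_d\rho^{k-1},2K_d\rho^{k+3}].$$

The positive terms of type $(k-3,\infty)$ lie in $q^{1-k}\mathbb Z\cap[\rho^{k-3},\rho^{k-1}]$. Any $d$ of them contain a nonempty subfamily whose sum lies in $dq^{1-k}\mathbb Z$. Subtract such sums, using fresh terms each time, while the remainder exceeds $2K_d\rho^{k-1}$. At most $2K_d\rho^6$ subtractions are needed. Since $d\le K_d$, the final remainder lies in $\mathcal R_{k-1}(d)$. ∎

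Iterating Lemma 3.5 leaves an error in a fixed finite set. The next lemma removes this error, and it is essential that $d$ does not depend on $h$. The use of the subadditive function $\phi$ below goes back to Erdős and Heilbronn [7].

**Lemma 3.6.** *There is a positive multiple $d$ of $g^2$, coprime to $s$, such that for every $h$ there is an $m$ with the following property. Suppose that $A$ is $\varepsilon$-large and that the tiles $(\alpha,\beta)$ with $\alpha,\beta\le m$ consist of saturated crossing cells. Then the subset sums of the drops in those of these tiles with $4\nmid\beta$ contain a translate of $d\mathcal B_h$.*

*Proof.* Write $\mathcal R_k=\mathcal R_k(1)$. We shall choose $k$ large in terms of $h$, and then $m$ large in terms of $k$.

*Step 1.* Let $F_k$ be the set of subset sums of the numbers $|y_i|$ with $i<(k+1)\ell$. Apply Lemma 3.5 at $k,k-1,\dots,1$ to repeated copies of the $|y_i|$ supplied by Lemma 3.4. For the types $(-1,\infty)$ and $(-2,\infty)$ use $y_0=1$. The last remainder is a bounded positive integer, hence a bounded multiple of $y_0$.

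Each $|y_i|$ has been used at most $R$ times, with $R$ independent of $k$. So every element of $\mathcal R_k$ is a sum of $R$ elements of $F_k$. Note also that $\mathcal B_k\subset\mathcal R_k-\mathcal R_k$.

*Step 2.* Choose $k_1$ so that each rank at least $k_1-2$ has at least $|S|N_1$ tiles with $\beta\equiv1\pmod 4$, and equally many with $\beta\equiv2\pmod 4$. Apply Lemma 3.5 at $m,\dots,k_1+1$, taking one drop from each tile used, and using only tiles with $\beta\equiv1$. Every element of $\mathcal R_m$ is then a subset sum of these drops plus an element of $\mathcal R_{k_1}$.

The subset sums that occur form a set
$$Z_0\subset q^{-m}\mathbb Z\cap[0,K_1\rho^{m+3}],\qquad |Z_0|\geq|\mathcal R_m|/|\mathcal R_{k_1}|.$$
Hence $\Omega=q^{-m}\mathbb Z\cap[0,2K_1\rho^{m+3}]$ satisfies $|\Omega|\le B|Z_0|$, where $B=4|\mathcal R_{k_1}|$ is independent of $k$ and $m$.

*Step 3.* Put $\eta=1/(10R)$ and choose $J$ with $(1+\eta)^J>B$. From each of $I_3,I_7,\dots,I_{8J-1}$ select an index $j$ with $z_j\ne0$. Call the corresponding numbers $2r|z_j|$ by the names $\zeta_1,\dots,\zeta_{2J}$. They belong to a finite subset of $\Gamma\setminus\{0\}$ that is independent of $A$, $h$, $k$ and $m$. Choose a multiple $d$ of $g^2$, coprime to $s$, such that $d/\zeta\in\Gamma$ for every $\zeta$ in that finite set.

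Given $h$, take $k$ so large that $U=d\mathcal B_h$ lies in $\zeta\mathcal B_k$ for all these $\zeta$. For the $l$th selected index $j$, the subset sums of the drops of the cells $(i,j)$ with $i<(k+1)\ell$ form the set $\zeta_lF_k$. Take $m\ge\max(k,8J)$ so large that the nested sets
$$Z_l=Z_{l-1}+\zeta_lF_k\qquad(1\le l\le J)$$
all lie in $\Omega$. This choice can be made independently of $A$.

By the choice of $J$, some $l$ has $|Z_l|\le(1+\eta)|Z_{l-1}|$. Put $Z=Z_{l-1}$ and $\phi(x)=|(Z+x)\setminus Z|$. Then $\phi\le\eta|Z|$ on $\zeta_lF_k$. Since $\phi$ is even and subadditive, Step 1 gives $\phi\le2R\eta|Z|=|Z|/5$ on $\zeta_l\mathcal B_k$, and hence on $U$. By averaging, some $z\in Z$ satisfies $z+x\in Z$ for all but at most $|U|/5$ elements $x\in U$.

*Step 4.* Repeat the construction with the tiles having $\beta\equiv2\pmod4$ and with $\zeta_{J+1},\dots,\zeta_{2J}$. This gives $z'\in Z'$ with the same property, where $Z'$ uses different cells from $Z$. As $U$ is a symmetric arithmetic progression, each $x\in U$ has more than $|U|/2$ representations $x_1+x_2$ with $x_1,x_2\in U$. At most $2|U|/5$ of them have $z+x_1\notin Z$ or $z'+x_2\notin Z'$. Therefore $z+z'+U\subset Z+Z'$. ∎

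**Proposition 3.7.** *There are constants $K\geq1$ and $C$ with the following property. Let $A$ be $\varepsilon$-large, let $h$ be an integer with $n/2+C\le h\ell\le n-C$, and suppose that all crossing cells of level less than $h\ell$ are saturated. Then $f$ attains every admissible value $\xi$ with*
$$f(A)-\xi\in q^{-h}\mathbb Z\cap[K\rho^{h+1},K\rho^{h+2}].$$

*Proof.* Take $d$ from Lemma 3.6 and put $K=K_d$. Call a tile *free* if $\beta$ is a positive multiple of $4$ and all its cells satisfy $i<c-d^3$ and $j\le n-c$. The number of free tiles of rank $k$ is at least $\frac14\min(k,n/\ell-k)-O(1)$. So for a suitable constant $k_2$ and large $C$, each rank from $k_2-2$ to $h$ has at least $|S|N_d$ free tiles. Those of rank at most $h-3$ are saturated, so their drops are nonnegative. Lemmas 3.4 and 3.5 give
$$\mathcal R_h(d)\subset\{\text{subset sums of drops in free tiles}\}+\mathcal R_{k_2}(d).\tag{3.3}$$

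The finite set $\mathcal R_{k_2}(d)$ lies in $d\mathcal B_{h_0}$ for some constant $h_0$. For large $C$, Lemma 3.6 provides boundedly many *reserved* cells, of bounded level and with $j\ge\ell$, whose drops have subset sums containing some $x^*+d\mathcal B_{h_0}$. None of them lies in a free tile.

Switch reserved cells with total drop $x^*$, and then apply Lemma 3.3(b), to obtain $A'$ with $f(A')\equiv\xi\pmod{d\Gamma}$. That lemma changes no free or reserved cell, and none of the $y_i$ and $z_j$ belonging to these cells.

The matrices $A$ and $A'$ differ in $O(1)$ cells, each of level at most $n/2+O(1)$, with constants independent of $C$. For large $C$, (3.2) gives $f(A')-f(A)\in\mathcal B_h$. As $d$ is coprime to $q$, it follows that $f(A')-\xi\in\mathcal R_h(d)$.

Write $f(A')-\xi=x_1+x_2$ as in (3.3), with $x_2\in\mathcal R_{k_2}(d)$. Undo the switches of reserved cells, switch reserved cells with total drop $x^*+x_2$, and switch free cells with total drop $x_1$. The resulting value of $f$ is $\xi$. ∎

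The same proof applies to $-f$, with drops and saturation defined in terms of $-f$. We may therefore assume below that the value to be attained is positive.

*Proof of Theorem 2.3.* Let $x_0=\det A_0$ and $\xi=x/(-s)^n>0$. By Lemma 3.1 there is an $\varepsilon_1=\varepsilon_1(\varepsilon)>0$ such that, for large $n$, the matrix $A_0$ is $\varepsilon_1$-large and
$$\varepsilon_1\mu^n\le\xi\le f(A_0)-\varepsilon_1\mu^n.$$
Take $\ell,K,C$ as above for $\varepsilon_1$. Choose an integer $k_0\ge C$ with $K\rho^2\mu^{-k_0}\le\varepsilon_1$ and $\mu_p^{-k_0}<\varepsilon_1$ for all primes $p\in S$. Put $k=k_0+\ell$, and choose $h$ with $n-k\le h\ell\le n-k_0$.

Let $\mathcal A$ be the set of matrices that agree with $A_0$ in all cells of level at least $h\ell$. By (3.2) and the hypothesis $x\equiv x_0\pmod{s^k}$, every $A\in\mathcal A$ satisfies
$$f(A)-\xi\in q^{-h}\mathbb Z,\qquad|f(A)|_p=|f(A_0)|_p\quad(p\mid s).\tag{3.4}$$
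For $A\in\mathcal A$, obtain $\hat A\in\mathcal A$ by maximising $f$ over the crossing cells of level less than $h\ell$. Then $f(\hat A_0)-\xi\ge K\rho^{h+2}$.

Choose a constant $k'>k$ so that, in any matrix, changing an edge of length at least $k'$ changes $f$ by at most $\mu^{n-k}\le\rho^h$. Such a change inside $[0,c)$ preserves $\mathcal A$ and changes $f(\hat A)$ by at most $\rho^h$.

By Lemma 3.2, for large $n$ a sequence of such changes, starting from $A_0$, makes $\Sigma_{c-1}/\mu^{c}$ smaller than any prescribed constant. By (2.2), it therefore makes $f(\hat A)<\xi$. At some stage of the sequence,
$$K\rho^{h+1}\le f(\hat A)-\xi\le K\rho^{h+2}.$$
This $\hat A$ is $\varepsilon_1$-large by (3.4), and Proposition 3.7 shows that $\xi$ is attained. ∎

For Theorem 2.4 we compare different orders $n$, using the fact that a matrix with a large determinant looks locally like $T_n$. Let $\omega_i=\pm1$ be the sign of $y_i$, with $\omega_i=1$ if $y_i=0$.

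**Lemma 3.8.** *Let $|f(A)|\ge\varepsilon\mu^n$ and $L\ge1$. For all but $O_{\varepsilon,L}(1)$ indices $j$, we have $w_{ij}=u+r\omega_i\omega_j$ whenever $j-L\le i<j$. If $u\ne0$, we may also require $\omega_i\omega_j=\sigma^{j-i}$ for these $i$.*

*Proof.* By Lemma 3.1(b), we may suppose that $j-L,\dots,j$ are all $\eta$-tight, with $\eta$ small in terms of $L$. Then $|y_i|\gg_L\Sigma_{j-1}$ for $j-L\le i<j$, and $\tau_j$ has sign $\omega_j$. Hence
$$\sum_{i<j}|y_i|\,|u+r\omega_i\omega_j-w_{ij}|=r(1-|\tau_j|)\Sigma_{j-1}\le r\eta\Sigma_{j-1}.$$
Since $W$ is finite, the first claim follows. If $u\ne0$, the identity $Y_i=Y_{i-1}+(\nu-1)y_{i-1}$ gives $y_i=\nu y_{i-1}+O(\eta\Sigma_{i-1})$ for $j-L<i\le j$. So $\omega_i=\sigma\omega_{i-1}$. ∎

**Lemma 3.9.** *Let $\gcd(s,t)=1$, $\varepsilon>0$ and $k\ge1$. There is an integer $b$ coprime to $s$ such that the following holds for all large $n$. For every $x\in D_n$ with $|x|\ge\varepsilon\lambda^n$ and every $m\ge0$, some $x'\in D_{n+m}$ satisfies*
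$$x'\equiv b^mx\pmod{s^k},\qquad|x'-\lambda^mx|\le\varepsilon\lambda^{n+m}.$$

*Proof.* Let $x=\det A$, and let $L\ge k$ be a large constant. Suppose first that $u\ne0$. Divide the vertices into a nonempty left part, $L$ consecutive middle vertices and a nonempty right part. Call an edge *mixed* unless it lies inside the left part or inside the right part. By Lemma 3.8, the division can be chosen so that every mixed edge of length $l\le L$ has weight $u+r\sigma^l$.

Give the longer mixed edges this weight too. There are at most $2l$ of length $l>L$. By (3.2), the new determinant $x_L$ satisfies
$$x_L\equiv x\pmod{s^L},\qquad|x_L-x|\ll L\mu^{-L}\lambda^n.$$
For $j\geq0$, let $x_j\in D_{n-L+j}$ be the determinant obtained with $j$ middle vertices, the same left and right parts, and the same rule for mixed edges.

Put $\Xi_i=\sum_{i'\le i}\sigma^{i-i'}y_{i'}$. Each middle vertex multiplies the column $(\Delta,\Xi)^T$ by
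$$\begin{bmatrix}1+u&r\sigma\\u&\sigma(1+r)\end{bmatrix}.$$
By (2.2), $f$ is a fixed linear function of this column at the last vertex before the right part.

If $s<0$, then $\Xi=\Delta$ and $x_{j+1}=\lambda x_j$, and we take $b=\lambda$.

If $s>0$, the Cayley–Hamilton theorem shows that $(x_j)$ satisfies the recurrence with characteristic polynomial $\chi$. Since $x_0,x_1=O(\lambda^{n-L})$, we obtain, uniformly in $m$,
$$|x_{L+m}-\lambda^mx_L|\ll(|\lambda'|/\lambda)^L\lambda^{n+m}.$$
Hensel's lemma gives $b\equiv t\pmod s$ with $\chi(b)\equiv0\pmod{s^k}$. For $j\ge k$ we then have
$$x_{j+1}-bx_j\equiv(t-b)^j(x_1-bx_0)\equiv0\pmod{s^k}.$$
For either sign of $s$, the choice $x'=x_{L+m}$ works once $L$ is large.

If $u=0$, attach the sign $\omega_i\sigma^i$ to vertex $i$, and multiply each weight by the signs of its two ends. Carry out the construction above in the population $P\cup(-P)$, which has the same $\lambda$. Then multiply by the signs again, giving the middle vertices the sign $1$. The unmixed edges recover their weights, the mixed edges have weights $\pm r\in W$, and the two sign changes of $f$ cancel. ∎

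*Proof of Theorem 2.4.* Suppose first that a prime $p$ divides $s$ and $t$. If $|\det A|\ge\varepsilon\lambda^n$, then by Lemma 3.8 all but $O_\varepsilon(1)$ diagonal entries equal $\pm t$. In the path expansion of $\det A$, an edge of length $1$ contributes a diagonal entry, and an edge of length $l\ge2$ contributes a multiple of $s^{l-1}$. Thus $\operatorname{ord}_p\det A\ge n/2-O_\varepsilon(1)$. It follows that $\limsup\#D_n/\lambda^n\le2\varepsilon$ for every $\varepsilon$, so $\gamma=0$.

Now let $\gcd(s,t)=1$. Then $\det T_n\equiv t^n\pmod s$ is coprime to $s$. Theorem 2.3 with $x_0=\det T_n$ and small $\varepsilon$ gives $\#D_n\gg\lambda^n$.

To prove convergence, fix $\varepsilon$ and take $k$ from Theorem 2.3, enlarged so that $2^k>1/\varepsilon$. For $n\geq k$, the condition $\gcd(x,s^n)\le1/\varepsilon$ is equivalent to $\gcd(x,s^k)\le1/\varepsilon$. Call the classes modulo $s^k$ that satisfy it *good*. The proportion of other classes is at most $\psi(\varepsilon)=\sum1/e$, where $e>1/\varepsilon$ runs over the integers composed of primes dividing $s$. This tends to $0$ with $\varepsilon$.

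For a class $\mathfrak c$, let $L_n(\mathfrak c)$ be the length of the convex hull of $\{0\}\cup(D_n\cap\mathfrak c)$. Put
$$\Phi_n=\frac{\delta}{|s|^k\lambda^n}\sum_{\mathfrak c\text{ good}}L_n(\mathfrak c).$$
Apply Theorem 2.3 to the endpoints of these hulls. With the Chinese remainder theorem it gives $\#D_n/\lambda^n=\Phi_n+O(\varepsilon+\psi(\varepsilon))$ for large $n$.

Multiplication by $b^m$ permutes the good classes, so Lemma 3.9 gives $\Phi_{n+m}\ge\Phi_n-2\varepsilon$ for all large $n$ and all $m\geq0$. The upper and lower limits of $\#D_n/\lambda^n$ therefore differ by $O(\varepsilon+\psi(\varepsilon))$. Let $\varepsilon\to0$. ∎

## 4. Case II

Now $s=\pm1$, so $\Gamma=\mathbb Z$, $S=\{\infty\}$ and $M_n\asymp\mu^n$. Write $\mathcal V_n=(-s)^nD_n$ for the set of values of $f$.

*Proof of Theorem 2.5.* It suffices to treat large $n$, since for any bounded range of $n$ we can make the interval empty by increasing $C$.

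(a) Let $\xi$ be an admissible value with $|\xi|\geq\varepsilon M_n$ in the required range. As before we may assume that $\xi>0$. Let $A$ maximise $f$. Then $f(A)\ge\varepsilon M_n$ and every crossing cell is saturated, so Proposition 3.7 applies for all its permitted values of $h$. The resulting intervals cover
$$C_1\mu^{n/2}\le f(A)-\xi\le c_1\mu^n$$
for positive constants $C_1,c_1$ depending on $\varepsilon$. If $f(A)-\xi>c_1\mu^n$, apply Theorem 2.3 with a smaller $\varepsilon$; its conditions involving $s$ are vacuous. The counting formula follows by letting $\varepsilon\to0$.

(b) The admissible values are now $W+g^2\mathbb Z$ in every order. For $w\in W$ we have
$$\mathcal V_n+w^2\subset\mathcal V_{n+1},\qquad w\mathcal V_n\subset\mathcal V_{n+1}.\tag{4.1}$$
For the first inclusion, insert an interior vertex joined to the first and last vertices with weight $w$. For the second, append a vertex joined to the old last vertex with weight $w$. All other new edges have weight $0$. Taking $w=0$ shows that $\mathcal V_n\subset\mathcal V_{n+1}$.

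If $\min W=0$, then $\min\mathcal V_n=0$ and $\max\mathcal V_n\asymp\mu^n$. If $\min W<0$, then (4.1) gives $\max\mathcal V_n\asymp-\min\mathcal V_n\asymp\mu^n$.

By Theorem 2.3, there is a $c_2>0$ such that, for large $m$, the set $\mathcal V_m$ contains all admissible values in $[c_2\mu^m,c_2\mu^{m+1}]$. Since the sets increase, $\mathcal V_n$ contains all admissible values in $[C_2,c_2\mu^n]$ for some constant $C_2$. If $\min W<0$, the same holds for $[-c_2\mu^n,-C_2]$. Part (a) covers the larger values.

If $\min W=0$, the remaining interval $[0,C_2]$ lies inside the margin. Otherwise fix $w\in W$ with $w<0$, and let $\xi$ be an admissible value with $|\xi|\le C_2$. For a large fixed $N$, the number $\xi-Nw^2$ is an admissible value below $-C_2$, so it lies in some $\mathcal V_m$. By (4.1), $\xi\in\mathcal V_n$ for all $n\ge m+N$. ∎

The restrictions on the size of $x$ in these theorems cannot simply be removed.

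**Proposition 4.1.** *(a) The margin and the error term in Theorem 2.5(b) cannot be replaced by $o(\sqrt{M_n})$.*

*(b) The condition $|x|\ge\varepsilon M_n$ in Theorem 2.5(a) cannot be omitted.*

*(c) In Theorem 2.3, with $k$ fixed, the upper bound cannot be replaced by $|x_0|-o(M_n)$.*

*Proof.* In each example $g=1$, so all integers are admissible.

(a) Take $s=-1$ and $P=W=\{0,1,3\}$, so that $M_n=3\cdot4^{n-1}$. Modulo $3$, the determinant counts the paths whose edges all have weight $1$. If it is $2$ modulo $3$, one such path has at least two edges, so some edge of length at most $n/2$ has weight $1$. The determinant is nondecreasing in every weight, and $y_i,z_i\ge\frac344^i$ when all weights are $3$. Hence
$$\det A\le M_n-2(\tfrac34)^24^{n/2}<M_n-\sqrt{M_n}.$$

(b) Take $s=-1$ and $P=W=\{-10,9,10\}$. The extreme determinants are $\pm10\cdot11^{n-1}$. By induction,
$$|y_j|\ge\big(9-\tfrac{10}6\big)|y_{j-1}|\ge7|y_{j-1}|.$$
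So every determinant has modulus at least $7^n>M_n^{4/5}$.

(c) Take $s=-2$, $P=\{0,1\}$ and $x_0=M_n$. A determinant congruent to $M_n+2^k$ modulo $2^{k+1}$ must have weight $0$ on an edge of length at most $k+1$. By monotonicity, as in (a), it is at most $(1-c_k)M_n$ for some $c_k>0$. ∎

## 5. Case III

We now prove Theorem 2.6. Here $S$ consists of the archimedean places of $\mathbb K=\mathbb Q(W)$ and the places at which some element of $W$ is not integral. Every value $\xi$ of $f$ is integral outside $S$ and satisfies $\|\xi\|_v\le e^{O(n)}$ for $v\in S$.

**Lemma 5.1.** *We have $\#D_n\ll n^{|S|}H_n$.*

*Proof.* We use a standard estimate [11, Chapter V]: if $B_v\ge1$ for $v\in S$, then the number of $\xi\in\mathbb K$ that are integral outside $S$ and satisfy $\|\xi\|_v\le B_v$ for $v\in S$ is $O(\prod_{v\in S} B_v)$. Sort the values of $f$ by the integers $\lceil\log\max(1,\|\xi\|_v)\rceil$ for $v\in S$. There are $O(n^{|S|})$ classes, and the estimate bounds the size of each by $O(H_n)$. ∎

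The next lemma is the covering argument behind Yuzvinskii's entropy formula [14].

**Lemma 5.2.** *For every $\Theta\in\mathbb K$ there is a finite set $E\subset\mathbb K$ such that $\#(E+\Theta E+\dots+\Theta^{m-1}E)\ge H(\Theta)^m$ for all $m\geq1$.*

*Proof.* We may assume that $H(\Theta)>1$. Let $U$ be the product of the closed unit balls in $\prod\mathbb K_v$, taken over the places with $\|\Theta\|_v>1$. By weak approximation and compactness, $\Theta U\subset E+U$ for some finite $E\subset\mathbb K$. Hence
$$\Theta^mU\subset E+\Theta E+\dots+\Theta^{m-1}E+U.$$
Comparing Haar measures proves the lemma. ∎

Fix $w\in W\setminus\{0\}$. A *block* is a nonempty run of consecutive vertices, with weights from $W$ on its internal edges. Its *multiplier* is $1+w\Pi$, where $\Pi$ is the total weight of all paths inside the block. A single vertex counts as a path of weight $1$.

Place blocks with multipliers $\Lambda_1,\Lambda_2,\dots$ after the vertex $0$, and give all other edges the weight $w$. By (2.1), each block multiplies the running sum $\sum y_i$ by its multiplier. So the first vertex of block $l+1$ has
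$$y=w\Lambda_1\cdots\Lambda_l.\tag{5.1}$$
The symmetric statement holds for $z$. The same calculation shows that a product of multipliers is a multiplier.

**Lemma 5.3.** *For every $N$ there is a block with $N+O(1)$ vertices whose multiplier $\Lambda$ satisfies $H(\Lambda)\gg H_N$.*

*Proof.* Take $A$ of order $N$ with $H(f(A))=H_N$. Form a block from its vertices by adding $|S|$ vertices on each side. Let $x$ be the total weight of the paths in the block that end at the first vertex of $A$. Let $x'$ be that of the paths that start at the last vertex of $A$. Then
$$\Lambda=c_{00}+c_{10}x+\big(c_{01}+wf(A)x\big)x',$$
where the $c_{ij}$ do not involve the edges entering the first vertex of $A$ or leaving its last vertex.

Fix the weights among the added left vertices so that the paths ending at each of them have nonzero total weight. At the leftmost vertex this total is $1$. At each later one it can be made nonzero by choosing the weight of the edge from the leftmost. As the edges entering the first vertex of $A$ vary, $x$ now takes at least $|S|+1$ values, which do not depend on $A$. Arrange the same for $x'$.

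For any $\alpha,\beta\in\mathbb K$ and $v\in S$, the triangle inequality gives $\|\alpha+\beta x\|_v\gg\|\beta\|_v$ for all but at most one of these values of $x$. So one value works for every $v\in S$. Choosing first $x$ and then $x'$ in this way, we get $\|\Lambda\|_v\gg\|f(A)\|_v$ for all $v\in S$. The lemma follows because $f(A)$ is integral outside $S$. ∎

*Proof of Theorem 2.6.* The $\mathbb Q$-span of the multipliers is closed under multiplication. It contains $1+w$, and it contains $1+2w+ww'$ for every $w'\in W$. It is therefore a nonzero finite-dimensional subalgebra of $\mathbb K$, hence a subfield, and it contains $W$. So it equals $\mathbb K$.

Let $e=[\mathbb K:\mathbb Q]$. Multiplying a spanning set by a nonzero element gives a spanning set. We can thus choose $e-1$ blocks successively so that the partial products $\pi_0=1,\pi_1,\dots,\pi_{e-1}$ of their multipliers form a basis of $\mathbb K$.

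Fix $N$. A *period* consists of these $e-1$ blocks followed by the block of Lemma 5.3. It has $N'=N+O(1)$ vertices, and its multiplier $\Theta=\pi_{e-1}\Lambda$ satisfies $H(\Theta)\gg H_N$. We claim that
$$\liminf_{n\to\infty}\frac1n\log\#D_n\ge\frac{\log H(\Theta)}{N'}.\tag{5.2}$$
We may assume that $\Theta\ne0$.

Let $m=\lfloor(n-1)/(2N')\rfloor$. Place $m$ periods immediately after vertex $0$ and $m$ periods immediately before vertex $n$, and give all other edges the weight $w$. Consider the edges from the first vertex of a block on the left to the last vertex of a period on the right. They all cross one cut. By (5.1), the slopes of $f$ in their weights are
$$w^2\pi_j\Theta^{l+l'}\qquad(0\le j<e,\quad 0\le l,l'<m).$$
Fix $L$. For each $j$, every exponent from $L$ to $2m-2-L$ occurs at least $L$ times. Changing subsets of these edges from $w$ to another fixed weight gives
$$\#D_n\ge\#\sum_{k=0}^{2m-2-2L}\Theta^kE_L,\qquad E_L=\Big\{\sum_{j<e}b_j\pi_j: b_j\in\{0,\dots,L\}\Big\}.$$
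For large $L$, the set $E_L$ contains a translate of a positive integer multiple of the set $E$ from Lemma 5.2. Hence $\#D_n\ge H(\Theta)^{2m-1-2L}$, which proves (5.2).

Letting $N\to\infty$ in (5.2) gives
$$\liminf\frac1n\log\#D_n\ge\limsup\frac1n\log H_n.$$
Together with Lemma 5.1, this shows that both limits exist and are equal. ∎

## 6. Concluding Remarks

For integer populations with unit subdiagonal, Theorem 2.5 decides membership of $D_n$ for all but $o(M_n)$ integers, and for all but $O(\sqrt{M_n})$ integers when $0\in P$. For every nonzero integer subdiagonal, Theorem 2.4 decides whether the determinants fill a positive proportion of their range. Theorem 2.6 identifies the growth rate of their number, for all algebraic data, with that of an extremal problem for heights. The following questions are not answered here.

1. What is $\gamma$ when $|s|\ge2$? A first case is $P=\{0,1\}$ and $s=2$.
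2. If $s=\pm1$ and $0\in P\subset\mathbb Z$, does $\#D_n$ eventually satisfy a linear recurrence?
3. If $0\notin P$, how large is the region around $0$ in which admissible integers can be missing?
4. When $\gcd(s,t)>1$, Theorem 2.6 leads to the problem of maximising $\max(|x|,|s|^n)/\gcd(x,s^n)$ over $x\in D_n$. Is the resulting growth rate always algebraic?
5. Is there an analogue of Theorem 2.5 for populations of Gaussian integers?

## References

[1] K. S. Berenhaut and R. Lund. Bounds for linear recurrences with restricted coefficients. *J. Inequal. Pure Appl. Math.*, 4(2), Article 26, 2003.

[2] V. Bergelson and D. Simmons. New examples of complete sets, with connections to a Diophantine theorem of Furstenberg. arXiv:1507.02208.

[3] B. J. Birch. Note on a problem of Erdős. *Proc. Cambridge Philos. Soc.*, 55:370–373, 1959.

[4] E. Y. S. Chan, R. M. Corless, L. Gonzalez-Vega, J. R. Sendra, J. Sendra and S. E. Thornton. Upper Hessenberg and Toeplitz Bohemians. arXiv:1907.10677.

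[5] L. Ching. The maximum determinant of an $n\times n$ lower Hessenberg $(0,1)$ matrix. *Linear Algebra Appl.*, 183:147–153, 1993.

[6] R. Craigen. The range of the determinant function on the set of $n\times n$ $(0,1)$-matrices. *J. Combin. Math. Combin. Comput.*, 8, 1990.

[7] P. Erdős and H. Heilbronn. On the addition of residue classes mod $p$. *Acta Arith.*, 9:149–159, 1964.

[8] M. Fasi and G. M. Negri Porzio. Determinants of normalized Bohemian upper Hessenberg matrices. *Electron. J. Linear Algebra*, 36:352–366, 2020.

[9] V. Jain. The size of the spanning-tree spectrum of simple graphs. arXiv:2605.25088.

[10] J. P. Keating and A. A. Keleş. Maximum absolute determinants of upper Hessenberg Bohemian matrices. arXiv:2003.00454.

[11] S. Lang. *Algebraic Number Theory*, second edition. Springer, 1994.

[12] N. Metropolis. Spectra of determinant values in $(0,1)$ matrices. In *Computers in Number Theory* (Oxford, 1969), pages 271–276. Academic Press.

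[13] R. Shah. Determinants of binary matrices achieve every integral value up to $\Omega(2^n/n)$. arXiv:2006.04701.

[14] S. A. Yuzvinskii. Computing the entropy of a group of endomorphisms. *Siberian Math. J.*, 8:172–178, 1967.
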